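# Which triangle inequality makes weighted correlation clustering approximable?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Zuylen, Hegde, Jain and Williamson gave a 2-approximation algorithm for constrained weighted correlation clustering under two triangle inequalities, without probability constraints. The *metric* inequality says that the costs of joining pairs form a metric. The *mixed* inequality, which they introduced, ties the costs of separating pairs to the costs of joining them. We ask what each inequality contributes.

The mixed inequality suffices on its own. We give a deterministic 17/8-approximation algorithm for this case, even when some pairs must be joined and others must be separated. Under the Unique Games Conjecture, any factor below 2 is NP-hard here. The metric inequality does not suffice: under the Small Set Expansion Hypothesis, every constant factor is NP-hard. When both inequalities hold and no pair is required to be separated, we give a deterministic $(5/4+\varepsilon)$-approximation algorithm, improving on the factor 2.

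## 1 Introduction

In weighted correlation clustering, we are given a set $V$ of $n\ge2$ vertices and two nonnegative rational weights for every pair $\{i,j\}$. We pay $w^-_{ij}$ if $i$ and $j$ are put in the same cluster and $w^+_{ij}$ if they are separated, and we look for a clustering of least cost. The constrained problem also has a set $P^+$ of pairs that must be joined and a set $P^-$ of pairs that must be separated. We assume throughout that these constraints are consistent.

For arbitrary weights the problem is equivalent to multicut, and the best known factor is $O(\log n)$ [9, 12]. Ailon, Charikar and Newman [2] gave constant factors under the *probability constraints* $w^+_{ij}+w^-_{ij}=1$. They asked what can be done if one assumes a triangle inequality instead. Van Zuylen, Hegde, Jain and Williamson [18] answered with a 2-approximation algorithm for the constrained problem. They assume that, for all distinct $i,j,k$,

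$$w^-_{ik}\le w^-_{ij}+w^-_{jk},\tag{T1}$$

$$w^+_{ik}\le w^-_{ij}+w^+_{jk}.\tag{T2}$$

We call (T1) the metric inequality and (T2) the mixed inequality. As pointed out in [18], Ailon et al. had assumed only (T1). Under probability constraints the two are equivalent, so the difference does not show in most later work. Without probability constraints neither implies the other, and it is natural to ask which of them is responsible for the constant factor.

We show that it is the mixed inequality. In Section 2 we give a deterministic 17/8-approximation algorithm for the constrained problem under (T2) alone. This case has a simple use. Since (T2) survives any increase of $w^-$, we may take a consensus clustering instance and add an arbitrary penalty for joining each pair. The constraints $P^-$ correspond to infinite penalties.

In Section 3 we show that the two inequalities together give much more than a factor 2. If $P^-=\emptyset$, there is a deterministic $(5/4+\varepsilon)$-approximation algorithm. The weights may have any range; for example, $w^-$ may be any metric and $w^+$ a constant. To our knowledge, the factor 2 of [18, 19] had not been improved for this class, even without constraints.

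Section 4 gives two short reductions which show that these cases differ. Assuming the Small Set Expansion Hypothesis (SSEH), no constant factor is possible under (T1) alone. So the question of Ailon et al. has a negative answer in its original form. Assuming the Unique Games Conjecture (UGC), no factor below 2 is possible under (T2) alone. The same holds under both inequalities once $P^-$ is allowed, so the factor of [18] is optimal for the problem studied there.

| Weights | Constraints | Earlier factor | Our factor | NP-hard to achieve |
|---|---|---|---|---|
| (T1) only | none | $O(\log n)$ | – | any constant (SSEH) |
| (T2) only | $P^+,P^-$ | $O(\log n)$ | $17/8$ | $2-\varepsilon$ (UGC), even unconstrained |
| (T1), (T2) | $P^+,P^-$ | $2$ | – | $2-\varepsilon$ (UGC) |
| (T1), (T2) | $P^+$ only | $2$ | $5/4+\varepsilon$ | some constant $>1$ [6] |

Table 1: Summary of results. No row assumes probability constraints.

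In related work, Chawla, Makarychev, Schramm and Yaroslavtsev [10] obtain a factor 3/2 when (T1) and the probability constraints both hold. For the narrower problem of consensus clustering, Azgor et al. [4] obtain 1.21, which we do not improve. Puleo and Milenkovic [16] treat other relaxations of the probability constraints, and remark that little is known under a triangle inequality alone. For the unweighted constrained problem, Cao and Xu [8] obtain $2+\varepsilon$, and matching UGC-hardness is known [1, 5, 8]. Our reduction from vertex cover is in the same spirit as those.

Our methods have several sources. Section 2 uses LP-based pivoting with a rounding function, analyzed on triples [2, 10] and derandomized as in [19]. Section 3 uses the cluster insertion moves of Cohen-Addad et al. [11]. It finds these moves by approximately separating the dual of the cluster LP [7], a task studied for unweighted instances by García-Soriano and Schohn [14]. Our separation routine combines the exhaustive sampling of Arora, Karger and Karpinski [3] with distance-biased sampling as in [13].

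We have not been able to close the gap between 2 and 17/8, and we do not claim that 5/4 is best possible.

## 2 Constrained Correlation Clustering with the Mixed Inequality

In this section the weights satisfy (T2), and $w^-$ is otherwise arbitrary. For a weight function $h$, we write $h(X,Y)=\sum_{i\in X,j\in Y}h_{ij}$. We write $h(X)$ for the sum over unordered pairs of distinct vertices of $X$.

It is convenient to define $w^-_{ii}=0$ and $w^+_{ii}=\min_{k\ne i}(w^+_{ik}+w^-_{ik})$. Then (T2) holds for all triples, distinct or not. The only case to check is $w^+_{ij}\le w^-_{ij}+w^+_{ii}$ for $j\neq i$. This is clear if the minimum is attained at $k=j$. Otherwise, two applications of (T2) give
$$w^+_{ij}\le w^-_{ik}+w^+_{kj}\le w^-_{ik}+w^-_{ij}+w^+_{ik}.$$
If (T1) holds, it too extends to all triples.

**Lemma 2.1.** *An instance satisfying (T2) can be reduced, with no loss in the approximation factor, to one satisfying (T2) with $P^+=\emptyset$. The reduction preserves (T1), and it preserves $P^-=\emptyset$.*

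*Proof.* Let $[i]$ be the class of $i$ in the equivalence relation generated by $P^+$. Replace $w^\pm_{ij}$ by the average of $w^\pm$ over $[i]\times[j]$, except that the new $w^-_{ij}$ is 0 when $[i]=[j]$. For each $\{i,j\}\in P^-$, add all pairs between $[i]$ and $[j]$ to $P^-$. Then drop $P^+$.

The new weights satisfy (T2): trivially if $[i]=[j]$, and by averaging otherwise. Likewise (T1) is preserved: trivially if two of the three classes coincide, and by averaging otherwise.

Given a feasible clustering of the new instance, take a class and move all of it into the cluster of one of its members. This respects $P^-$. Pairs inside the class now cost 0. Averaged over the choice of the member, the cost of all other pairs is unchanged, so the best choice does not increase the cost. Doing this for every class gives a clustering that obeys $P^+$. On such clusterings, the old cost is the new cost plus a fixed nonnegative constant. ■

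We therefore assume $P^+=\emptyset$. Letting $x_{ij}=1$ mean that $i$ and $j$ are separated, we use the same relaxation as [18]:

$$
(LP)\qquad
\begin{array}{lll}
\min & \sum_{i<j} c_{ij}, & \text{where } c_{ij}=w^+_{ij}x_{ij}+w^-_{ij}(1-x_{ij})\\
\text{s.t.} & x_{ik}\le x_{ij}+x_{jk} & \text{for all distinct } i,j,k\\
& x_{ij}=1 & \text{for all } \{i,j\}\in P^-\\
& 0\le x_{ij}=x_{ji}\le 1 & \text{for all } i\ne j.
\end{array}
$$

Put $x_{kk}=0$. The algorithm of [18] rounds at the threshold $1/2$. It may then join a pair with $x_{ij}$ close to 1, and it relies on (T1) to pay for that pair. We instead let the probability of joining the pivot fall linearly to 0 as the distance approaches $1/2$. Let $\alpha=17/8$ and
$$f(x)=\min\{1,\max\{0,\alpha(1-2x)\}\}.$$

If $V'$ is the set of unclustered vertices, the *surplus* of a set $C\subseteq V'$ is
$$\Phi(C)=\alpha\sum_{\{i,j\}\subseteq V':\ \{i,j\}\cap C\neq\emptyset}c_{ij}\;-\;w^-(C)-w^+(C,V'\setminus C).$$
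Figure 1 gives the algorithm.

> **Mixed-CC**$(V,w,P^-)$
>
> 1. Let $x$ be an optimal solution to $(LP)$, and set $V'\leftarrow V$.
> 2. For each $k\in V'$, let the random set $C_k$ contain each $j\in V'$ independently with probability $f(x_{jk})$. Pick the pivot $k$ that maximizes $\mathbb E\,\Phi(C_k)$.
> 3. Decide the vertices $j$ with $0<f(x_{jk})<1$ one at a time, never decreasing the conditional expectation of $\Phi(C_k)$.
> 4. Output the resulting set as a cluster and remove it from $V'$. If $V'\ne\emptyset$, go to step 2.

Figure 1: The algorithm for weights satisfying the mixed inequality.

**Theorem 2.1.** *Mixed-CC, together with Lemma 2.1, is a deterministic 17/8-approximation algorithm for constrained correlation clustering when the weights satisfy (T2).*

*Proof.* The pivot always belongs to its cluster. The function $\Phi$ is quadratic in the membership indicators, so its conditional expectations are easy to compute. Hence the algorithm runs in polynomial time.

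If $\{i,j\}\in P^-$, then $x_{ik}+x_{jk}\ge1$, so one of $f(x_{ik})$ and $f(x_{jk})$ is 0. Thus the output is feasible.

Every pair is paid for in exactly one iteration. It therefore suffices to show that $\sum_{k\in V'}\mathbb E\,\Phi(C_k)\ge0$ in each iteration. We split this sum according to the pivot and the pair.

Suppose first that the pair contains the pivot, and let $x$ be its LP value. Its contribution is
$$w^+\bigl(\alpha x-1+f(x)\bigr)+w^-\bigl(\alpha(1-x)-f(x)\bigr).$$
If $f(x)<1$, then $\alpha x\ge(\alpha-f(x))/2\ge1-f(x)$. If $f(x)>0$, then $x<1/2$ and $\alpha(1-x)\ge1$. So both coefficients are nonnegative.

The remaining terms are grouped by triples of vertices. Number the three pairs of a triple 1, 2, 3, and write $f_a=f(x_a)$. Suppose the vertex opposite pair 1 is the pivot. Then both ends of pair 1 join it with probability $J_1=f_2f_3$, and at least one does with probability $T_1=f_2+f_3-f_2f_3$. Define $J_2,J_3,T_2,T_3$ symmetrically. The triple contributes $\sum_a(\sigma_aw^+_a+\delta_aw^-_a)$, where
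$$\sigma_a=(\alpha x_a-1)T_a+J_a,\qquad \delta_a=\alpha(1-x_a)T_a-J_a .$$

**Claim 2.1.** *For any numbering of the pairs, (a) $\delta_1\ge0$, (b) $\sigma_1+\sigma_2+\sigma_3\ge0$, and (c) $\sigma_1+\delta_2+\delta_3\ge0$.*

Number the pairs so that $w^+_1\ge w^+_2\ge w^+_3$. By (T2),
$$w^-_1\ge w^+_2-w^+_3,\qquad w^-_2\ge w^+_1-w^+_3,\qquad w^-_3\ge w^+_1-w^+_2.$$
By (a), the contribution of the triple is then at least
$$w^+_3(\sigma_1+\sigma_2+\sigma_3)+(w^+_2-w^+_3)(\sigma_1+\delta_1+\sigma_2+\delta_2)+(w^+_1-w^+_2)(\sigma_1+\delta_2+\delta_3).$$
The first and last terms are nonnegative by (b) and (c). The middle term is nonnegative because $\sigma_a+\delta_a=(\alpha-1)T_a$. ■

*Proof of Claim 2.1.* Let $F_a=\alpha(1-2x_a)$, so that $f_a$ is $F_a$ truncated to $[0,1]$.

(a) We may assume $J_1>0$, and then $F_2\ge f_2$ and $F_3\ge f_3$. Hence
$$\alpha(1-x_1)\ge\alpha(1-x_2-x_3)=(F_2+F_3)/2\ge\min\{f_2,f_3\}.$$
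Since $T_1\ge\max\{f_2,f_3\}$, we get $\delta_1\ge0$.

(b) Twice the sum is
$$S=\sum_a\bigl(2J_a+T_a(\tfrac18-F_a)\bigr).$$
By symmetry we may assume $F_1\ge F_2\ge F_3$. The constraint $x_3\le x_1+x_2$ reads $F_1+F_2\le\alpha+F_3$. There are four cases.

*Case $F_1\le1$.* Then $F_a\le f_a$ for all $a$, and $S\ge\sum_a(2J_a-T_af_a)=3f_1f_2f_3\ge0$.

*Case $F_1>1\ge F_2$.* Write $u=f_2$ and $v=f_3$, so $u\ge v$. We have $T_2=T_3=1$, $F_2\le u$ and $F_3\le v$. Truncation does not increase differences, so $F_1\le\alpha-(F_2-F_3)\le\alpha-(u-v)$. Therefore
$$
\begin{aligned}
S&\ge 2uv+u+v+\tfrac14-(u+v-uv)(2-u+v)\\
&=(\tfrac12-u-v)^2+v(u-v)(2-u)\ \ge\ 0.
\end{aligned}
$$

*Case $F_2>1\ge F_3$.* Every $T_a$ is 1 and $F_3\le f_3$, so $S\ge 2+4f_3+\frac38-\alpha-2F_3\ge\frac14$.

*Case $F_3>1$.* Then $\sigma_a=\alpha x_a\ge0$ for all $a$.

(c) Let $\lambda=1-\alpha x_1\le 1$, so that $\sigma_1=J_1-\lambda T_1$. If $\lambda\le0$ or $T_1=0$, we are done by (a). Otherwise we may assume by symmetry that $f_2>0$. Then $\alpha(1-x_2)\ge1$, and so $\alpha(1-x_3)\ge\alpha(1-x_2)-\alpha x_1\ge\lambda$. This gives
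$$
\begin{aligned}
\sigma_1+\delta_2+\delta_3&\ge (J_1-\lambda T_1)+(T_2-J_2)+(\lambda T_3-J_3)\\
&=(1+\lambda)(f_1-f_3)(1-f_2)+2f_3(1-f_1).
\end{aligned}
$$
This is nonnegative if $f_1\ge f_3$. Otherwise it is at least $2(f_1-f_3)+2f_3(1-f_1)=2f_1(1-f_3)\ge0$. ■

## 3 Correlation Clustering with Both Inequalities

We now assume (T1), (T2) and $P^-=\emptyset$. By Lemma 2.1 we may also assume $P^+=\emptyset$. Let $g=w^+-w^-$ be the saving from joining a pair. Adding instances of (T1) and (T2) gives, for all $i,j,k$,
$$|g_{ik}-g_{jk}|\le 2w^-_{ij},\qquad g_{ij}+g_{ik}\le 2w^+_{jk}.\tag{3.1}$$

The *share* of a set $K$ is $\kappa(K)=w^-(K)+\frac12w^+(K,V\setminus K)$. The cost of a clustering is the sum of the shares of its clusters, and
$$\kappa(K)=\sum_{i\in K}\kappa(\{i\})-g(K).\tag{3.2}$$

Given a clustering $\mathcal C$ in which $i$ lies in the cluster $C(i)$, we give $i$ the *price*
$$y_i=\kappa(\{i\})-\tfrac12\, g\bigl(i,C(i)\setminus\{i\}\bigr).$$
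We write $y(K)=\sum_{i\in K}y_i$, and similarly for other vectors. The prices sum to $\mathrm{cost}(\mathcal C)$. So if $y(K)\le\beta\kappa(K)$ for every set $K$, then $\mathcal C$ is a $\beta$-approximation. Our algorithm looks for a set whose price exceeds $5/4$ times its share, and uses it to improve $\mathcal C$.

To *insert* a set $X$ is to take its vertices out of their clusters and make $X$ a cluster. The *gain* of $X$ is the resulting decrease in cost. The *pieces* of a set are its nonempty intersections with the clusters of $\mathcal C$. Inserting an overpriced set need not help, so we also try dropping one of its pieces, or extending one piece to its whole cluster. Figure 2 gives the algorithm. The routine Separate is described in Claim 3.2.

> **Price-Search**$(V,w,\varepsilon)$
>
> 1. Let $\mathcal C$ be the output of Mixed-CC.
> 2. Compute the prices $y$, and set $\theta\leftarrow\varepsilon\cdot\mathrm{cost}(\mathcal C)/n$.
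> 3. Call Improve$(\{i\})$ for each $i\in V$. As soon as a call succeeds, go to step 2.
> 4. Set $q_i\leftarrow\kappa(\{i\})-\frac45(y_i-\theta)$ for all $i$, and $X\leftarrow$ Separate$(q,\varepsilon)$.
> 5. If Improve$(X)$ succeeds, go to step 2. Otherwise return $\mathcal C$.
>
> **Improve**$(X)$
>
> 1. Start with $X$ as the only block. While some block $K$ has a piece $E$ with $g(E,K\setminus E)<0$, replace $K$ by the two blocks $E$ and $K\setminus E$.
> 2. For every block $K$ and every $C\in\mathcal C$ that meets $K$, compute the gains of $K$, $K\setminus C$ and $K\cup C$.
> 3. If one of these sets has gain more than $\theta$, insert it and succeed. Otherwise fail.

Figure 2: The algorithm for weights satisfying both inequalities.

**Theorem 3.1.** *For every fixed $\varepsilon>0$, there is a deterministic polynomial-time $(5/4+\varepsilon)$-approximation algorithm for correlation clustering when the weights satisfy (T1) and (T2) and $P^-=\emptyset$.*

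*Proof.* Let $\varepsilon<1$. We use two claims.

**Claim 3.1.** *If Improve$(X)$ fails, then $y(X)\le\frac54\kappa(X)+\theta|X|$.*

**Claim 3.2.** *There is a deterministic routine Separate that, given $q\ge0$, returns a set $X$ with*
$$g(X)-q(X)\ \ge\ g(K)-q(K)-\varepsilon\kappa(K)\qquad\text{for every nonempty }K\subseteq V.$$
*It solves $(n/\varepsilon)^{O(\varepsilon^{-6})}$ linear programs of polynomial size.*

Each insertion multiplies the cost by at most $1-\varepsilon/n$, and we start within a factor 17/8 of the optimum. So there are $O(n/\varepsilon)$ insertions. Whenever we reach step 4, Claim 3.1 applied to the singletons shows that $q\ge0$.

By (3.2), for every set $K$,
$$g(K)-q(K)=\tfrac45\bigl(y(K)-\theta|K|\bigr)-\kappa(K).$$
When the algorithm stops, this quantity is at most 0 for the set $X$, by Claim 3.1. By Claim 3.2 it is then at most $\varepsilon\kappa(K)$ for every $K$. Summing over the clusters of an optimal clustering gives
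$$\tfrac45(1-\varepsilon)\,\mathrm{cost}(\mathcal C)\le(1+\varepsilon)\,OPT.$$
Rescaling $\varepsilon$ proves the theorem. ■

*Proof of Claim 3.1.* By (3.2), each split in step 1 lowers the total share of the blocks. There are at most $|X|$ blocks, so it suffices to prove $y(K)\le\frac54\kappa(K)+\theta$ for each final block $K$.

Let $C_1,C_2,\dots$ be the clusters that meet $K$. Define
$$E_t=K\cap C_t,\qquad L_t=K\setminus C_t,\qquad R_t=C_t\setminus K,$$
$$A_t=g(E_t,L_t),\qquad B_t=g(E_t,R_t),\qquad N_t=g(L_t,R_t).$$
The gain of $K$ is $\frac12\sum_tA_t-\sum_tB_t$. Write this gain as $\theta-\Delta$. Since Improve fails, $\Delta\ge0$.

The gain of $L_t$ is $\theta-\Delta-A_t+B_t$, and the gain of $K\cup C_t$ is $\theta-\Delta+N_t+B_t$. Neither exceeds $\theta$, and $K$ cannot be split further. Hence
$$A_t\ge B_t-\Delta,\qquad -N_t\ge B_t-\Delta,\qquad A_t\ge0.\tag{3.3}$$

Let $\xi_t=|E_t|/|K|$, so that $\sum_t\xi_t=1$. By (3.2) and the definition of the prices,
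$$y(K)-\kappa(K)=\tfrac12\sum_t(A_t-B_t)=\theta+\tfrac12\sum_t(B_t-2\xi_t\Delta).$$
Let $W_t=w^-(E_t,L_t)+w^+(K,R_t)$. Then $\sum_tW_t\le2\kappa(K)$. So it remains to show, for each $t$, that
$$W_t\ge4(B_t-2\xi_t\Delta).\tag{3.4}$$

We drop the index $t$ and assume $B>2\xi\Delta$, since otherwise (3.4) is trivial. Then $B>0$, so $R\neq\emptyset$. Also $L\ne\emptyset$, because otherwise $\xi=1$ and $A=0$, and (3.3) gives $B\le\Delta$. Let $e,\ell,r$ be the sizes of $E,L,R$. Summing (3.1) over all triples with one vertex in each of the three sets gives
$$2e\,w^+(L,R)\ge rA+\ell B,\qquad 2r\,w^-(E,L)\ge \ell B-eN,\qquad 2\ell\,w^-(E,R)\ge rA-eN.$$

Write $B=H+D$ with $D=\min\{B,\Delta\}$. By (3.3), $A\ge H$, and if $H>0$ then also $-N\ge H$. Therefore
$$w^+(L,R)\ge\frac{(r+\ell)H+\ell D}{2e},\qquad w^-(E,L)\ge\frac{(\ell+e)H}{2r},\qquad w^-(E,R)\ge\frac{(r+e)H}{2\ell},$$
where the last two bounds are trivial if $H=0$. Since $W=w^-(E,L)+B+w^-(E,R)+w^+(L,R)$, we get
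$$W\ge H\left[1+\frac12\left(\frac e\ell+\frac\ell e+\frac er+\frac re+\frac\ell r+\frac r\ell\right)\right]+D\left[1+\frac{\ell}{2e}\right].$$

The first bracket is at least 4. The second equals $(1+\xi)/(2\xi)$, which is at least $4(1-2\xi)$ because $16\xi^2-7\xi+1>0$. Hence
$$W\ge4H+4(1-2\xi)D=4(B-2\xi D)\ge4(B-2\xi\Delta).\qquad■$$

*Proof of Claim 3.2.* Let $Q(X)=g(X)-q(X)$ and $t=\lceil22/\varepsilon\rceil$. A *threshold set* is a set of the form $\{i:w^+_{ij}\ge\tau\}$, for a vertex $j$ and a real number $\tau$. There are at most $n(n+1)$ such sets.

The routine tries every pair $(U,\varphi)$ of the following form. The set $U$ is a union of $t+1$ threshold sets, and
$$\varphi_i=m'g_{ic}+t^{-6}\sum_{s=1}^{t^6}\omega_s\,(g_{ik_s}-g_{ic}),$$
where $c,k_1,k_2,\dots\in V$, $m'\in\{0,\dots,n\}$, and each $\omega_s$ is a multiple of $t^{-3}$ in $[0,2n]$. For each pair, it solves a linear program to maximize, over $z\in[0,1]^U$, the concave function
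$$\Lambda(z)=\sum_{i\in U}\Bigl(\tfrac12\varphi_i-\tfrac12g_{ii}-q_i\Bigr)z_i-\tfrac12\sum_{i\in U}\Bigl|\sum_{j\in U}g_{ij}z_j-\varphi_i\Bigr|.$$

On $[0,1]^U$ we have $\Lambda\le\tilde Q$, where
$$\tilde Q(z)=\tfrac12\sum_{i,j\in U}g_{ij}z_iz_j-\sum_{i\in U}\bigl(\tfrac12g_{ii}+q_i\bigr)z_i .$$
The function $\tilde Q$ agrees with $Q$ on indicator vectors. It is convex in each coordinate, since $g_{ii}=w^+_{ii}\ge0$. So rounding the maximizer of $\Lambda$ one coordinate at a time gives a set $X$ with $Q(X)\ge\max\Lambda$. The routine returns the best set it finds.

Now fix $K$. Given $(U,\varphi)$, let $K'=K\cap U$. Since $q\ge0$ and $g\le w^+$, we have $Q(K')\ge Q(K)-w^+(K\setminus U,K)$. Evaluating $\Lambda$ at the indicator vector of $K'$ then shows that $\max\Lambda\ge Q(K)-\mathrm{Err}$, where
$$\mathrm{Err}=w^+(K\setminus U,K)+\sum_{i\in U}\bigl|g(i,K')-\varphi_i\bigr|.$$
We will choose $(U,\varphi)$ at random so that $\mathbb E\,\mathrm{Err}\le22\kappa(K)/t$. This proves the claim.

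Let $m=|K|$, let $c\in K$ minimize $w^-(c,K)$, and put $\rho=w^-(c,K)$. Then $m\rho\le2w^-(K)$, so
$$m\rho+w^+(K,V\setminus K)\le2\kappa(K).\tag{3.5}$$
If $\rho=0$, then $U=V$ and $\varphi_i=mg_{ic}$ give $\mathrm{Err}=0$, by (3.1). So assume $\rho>0$, and define a probability distribution on $K$ by
$$p_j=\frac1{2m}+\frac{w^-_{cj}}{2\rho}.$$

*Choosing $U$.* Let $U_*=\{i:w^+_{ic}\ge2\rho/m\}$, and for $j\in K$ let $U_j=\{i:w^+_{ij}\ge\rho p_j/t\}$. Let $U$ be the union of $U_*$ and the sets $U_j$ for $t$ independent samples $j$ from $p$. Write $h_i=\Pr_{j\sim p}[i\in U_j]$.

We first bound the size of $U$. If $i\in U_*$, then (T2) gives $w^+(i,K)\ge mw^+_{ic}-\rho\ge\rho$. If $i\notin U_*$, then $\Pr[i\in U]\le th_i$, while $w^+(i,K)\ge\rho h_i/t$. In both cases $\rho\Pr[i\in U]\le t^2w^+(i,K)$. Using this for the vertices outside $K$, and then (3.5), we get
$$\rho\,\mathbb E|U|\le m\rho+t^2w^+(K,V\setminus K)\le2t^2\kappa(K).\tag{3.6}$$

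Next we bound what $U$ misses. If $i\notin U_*$, then for all $j\in K$ we have $w^+_{ij}\le2\rho/m+w^-_{cj}\le4\rho p_j$. Hence $w^+(i,K)\le\rho/t+4\rho h_i$. Such a vertex lies outside $U$ with probability $(1-h_i)^t$, and $h_i(1-h_i)^t\le1/t$. Therefore
$$\mathbb E\,w^+(K\setminus U,K)\le5m\rho/t\le10\kappa(K)/t.\tag{3.7}$$

*Choosing $\varphi$.* Given $U$, put $m'=|K'|$ and draw $k_1,\dots,k_{t^6}$ independently from $p$. Let $\omega_s=1/p_{k_s}\le 2n$ if $k_s\in K'$, and $\omega_s=0$ otherwise.

For each $i$, the terms $\omega_s(g_{ik_s}-g_{ic})$ are independent and have mean $g(i,K')-m'g_{ic}$. By (3.1), each has absolute value at most $2w^-_{ck_s}/p_{k_s}\le4\rho$. So the expected distance of their average from its mean is at most $4\rho/t^3$. Rounding each $\omega_s$ down to a multiple of $t^{-3}$ changes each term by at most $2\rho/t^3$. Thus
$$\mathbb E\bigl[\,|g(i,K')-\varphi_i|\ \big|\ U\bigr]\le6\rho/t^3.$$
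By (3.6), the second part of Err has expectation at most $12\kappa(K)/t$. Adding (3.7) gives $\mathbb E\,\mathrm{Err}\le22\kappa(K)/t$. ■

Claim 3.1 also applies to an optimal clustering with $\theta=0$. It then says that $\frac45y$ is feasible for the dual of the cluster LP, which is the problem of fractionally partitioning $V$ into sets $K$ at cost $\kappa(K)$. So that LP has integrality gap at most 5/4 under (T1) and (T2).

## 4 Hardness of Approximation

We first show that Theorem 3.1 cannot do without (T1), or without the assumption $P^-=\emptyset$. We use the theorem of Khot and Regev [15]: under the UGC, it is NP-hard to approximate minimum vertex cover within any constant less than 2.

**Theorem 4.1.** *Assume the UGC. It is NP-hard to approximate correlation clustering within any constant $\beta<2$ in each of the following cases:*

*(i) the weights satisfy (T2) and there are no constraints;*

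*(ii) the weights satisfy (T1) and (T2), and constraints $P^-$ are allowed.*

*Proof.* Let $G$ be a graph with $n$ vertices whose minimum vertex cover has size $\tau\ge1$. Add $N=n^3$ new vertices, and let $w^+=1$ on all pairs. For (i), let $w^-=2(N+n)^2$ on the edges of $G$ and $w^-=0$ elsewhere. For (ii), let $w^-=0$ everywhere and $P^-=E(G)$. The required inequalities hold in each case.

Make singletons of the vertices in a minimum cover, and put all other vertices in one cluster. This costs at most $\tau N+n^2<(N+n)^2$. So in both cases a $\beta$-approximate clustering joins no edge of $G$.

In such a clustering, the vertices of $G$ outside the cluster of any new vertex form a vertex cover. The sizes of these $N$ covers sum to at most the cost of the clustering. The smallest therefore has size at most $\beta(\tau+n^2/N)\le\beta(1+1/n)\tau$. ■

For the metric inequality alone we use a result of Raghavendra, Steurer and Tulsiani. Consider edge-weighted graphs without isolated vertices, scaled so that the weighted degrees $\mu(v)$ sum to 1.

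**Theorem 4.2.** ([17]) *Assume the SSEH. There is a constant $c>0$ such that, for every integer $b\ge2$ and every sufficiently small $\eta>0$, it is NP-hard to distinguish the following cases.*

*Yes: the vertices can be partitioned into $b$ sets of measure $1/b$, with edges of total weight at most $\eta$ between different sets.*

*No: every set $S$ with $1/4\le\mu(S)\le1/2$ has edges of total weight at least $c\sqrt\eta$ leaving it.*

This is Theorem 3.5 of [17] with its error parameter taken small compared with $\eta$. Its Gaussian expansion bound is $\Omega(\sqrt\eta)$ for sets of these measures; compare Corollary 3.6 there. The reduction below uses the connection between uniform joining costs and sparse cuts, which also underlies the work of Veldt, Gleich and Wirth [20].

**Theorem 4.3.** *Assume the SSEH. It is NP-hard to approximate unconstrained correlation clustering within any constant factor, even when $w^-$ is the same on all pairs and hence satisfies (T1).*

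*Proof.* Fix $b\ge8$, and then a sufficiently small $\eta$ for which $\sqrt\eta$ is rational and at most $1/b$. Given a graph from Theorem 4.2 with $n$ vertices, let $N=bn$. Replace each vertex $v$ by $\lceil N\mu(v)\rceil$ copies, and mark one of them. Let $w^+$ equal the edge weight between marked copies, 1 between copies of the same vertex, and 0 elsewhere. Let $w^-=\sqrt\eta/N^2$ on all pairs.

In the Yes case, each of the $b$ sets has at most $N/b+n=2N/b$ copies. The corresponding clustering costs at most $\eta+2\sqrt\eta/b\le3\sqrt\eta/b$.

In the No case, a clustering that separates two copies of a vertex costs at least 1. Any other clustering gives a partition of the graph. If some part has measure at least $1/4$, its copies span at least $N^2/64$ pairs, which cost at least $\sqrt\eta/64$. Otherwise some union of parts has measure between $1/4$ and $1/2$, and the cost is at least $c\sqrt\eta$.

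The ratio between the two cases is at least $\frac b3\min\{c,\frac1{64}\}$, and $b$ is arbitrary. ■
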